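# Structured Variational Inference in Gaussian Process State-Space Models: A Sharp Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variational inference for a state-space model keeps the dependence among the hidden states, and separates only the states from the parameters. In parametric models this repairs the inconsistency of the fully factorized approximation. We show that, under a Gaussian process prior on the transition function, the remaining factorization can itself destroy consistency, and we determine when it does. Consider a periodic model in any dimension, with unknown process noise and a Matérn prior of smoothness $\nu$. For $\alpha<1$, the $\alpha$-variational posterior is consistent if and only if $\nu\le1$. For $\nu>1$ it fails at every true parameter, as does ordinary variational Bayes: the process noise collapses to zero and reappears as error in the transition function. The exact posterior is consistent at almost every truth drawn from the prior, so the failure is due to the factorization. Rényi risk bounds hold on both sides of the threshold. Any positive floor on the process noise, below its true value, restores consistency for every $\nu$.

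## 1 Introduction

A basic question about variational inference (VI) is which posterior dependences can be discarded without losing consistency. For state-space models (SSMs), Wang & Titterington (2004) showed that dependence across time cannot. The usual remedy is the structured family $q_{\boldsymbol\theta}(\theta)q_{\boldsymbol X}(X)$, which leaves the law of the state sequence $X$ unrestricted (Barber & Chiappa, 2007). Wang *et al.* (2022) justified this family in parametric SSMs by proving near-optimal Rényi risk bounds. Frazier *et al.* (2023) showed, for compact parametric models, that the variational point estimator is consistent if the family approximates the true smoothing distribution to within $o(n)$ in Kullback–Leibler divergence. These results suggest that separating $\theta$ from $X$ is harmless for estimation.

The same factorization is widely used when $\theta$ includes a transition function with a Gaussian process (GP) prior (Frigola *et al.*, 2014). Ialongo *et al.* (2019) found experimentally that it distorts the estimated process noise. This agrees with the observation of Turner & Sahani (2011) that VI favors parameters at which its bound is tight. To our knowledge, it was not known whether the distortion disappears in large samples. General convergence theorems for VI (Alquier & Ridgway, 2020; Yang *et al.*, 2020; Zhang & Gao, 2020) do not decide this. They control the law of the observations, and recovering the dynamics from that law is ill-posed.

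In this article we answer the question for periodic GP state-space models. Structured VI is consistent for priors of smoothness $\nu\le1$. For $\nu>1$, which includes the common Matérn-3/2 and Matérn-5/2 priors, it is inconsistent at *every* truth: it reports an almost noiseless system, whatever the true noise level. The threshold does not depend on the dimension, the emission law or the regularity of the truth.

The mechanism differs from that of earlier negative results, which factorize across time (Wang & Titterington, 2004) or across the coordinates of a high-dimensional unknown (Ghorbani *et al.*, 2019; Zhang & Gao, 2020). Here the family contains the exact smoothing distribution of every parameter. However, the objective charges an Occam factor for learning the transition function as though the states were observed. Among systems that the data cannot distinguish, this charge outweighs the prior and determines the answer.

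### 1.1 Notation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z^d$. Periodic functions are identified with functions on $\mathbb T$. Put $e_k(x)=e^{2\pi ik\cdot x}$ and $\hat a(k)=\int a\,e_{-k}$. The density of $\mathcal N(0,\sigma^2I)$ modulo $\mathbb Z^d$ is $\phi_\sigma$, so $\hat\phi_\sigma(k)=e^{-2\pi^2\sigma^2|k|^2}$. We write $D$ and $D_\alpha$ for the Kullback–Leibler and Rényi divergences. Positive constants $c,C$ do not depend on $n$. "With high probability" (w.h.p.), $o_P$ and $O_P$ refer to the true law of the data as $n\to\infty$.

## 2 Background

### 2.1 Gaussian Process State-Space Models

Let $X_0$ be uniform on $[0,1)^d$, and for $t=1,\dots,n$ let

$$X_t\mid X_{t-1}\sim\mathcal N\big(f(X_{t-1}),\sigma^2I_d\big),\qquad Y_t\mid X_t\sim g(\cdot\mid X_t).\tag{1}$$

The parameter is $\theta=(f,\sigma)$. The function $f:\mathbb R^d\to\mathbb R^d$ and the known emission density $g$ are $\mathbb Z^d$-periodic in the state. Periodicity describes angular states, and it is a customary compactness assumption in nonparametric drift estimation (Pokern *et al.*, 2013). Only $f$ modulo $\mathbb Z^d$ is identifiable.

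The data are generated from $\theta^*=(f^*,\sigma^*)$, where $f^*$ is any continuous periodic function and $\sigma^*>0$. The prior is $\pi=\pi_f\otimes\pi_\sigma$. We make three assumptions.

**(A1)** The density $g(y\mid x)$, taken with respect to a probability measure $dy$, is bounded away from zero. It and its $x$-derivatives of each order are bounded uniformly in $(x,y)$. No nonzero finite signed measure $\rho$ on $\mathbb T$ satisfies $\int g(y\mid x)\rho(dx)=0$ for almost every $y$.

**(A2)** Under $\pi_f$, the coordinates of $f$ are independent centered GPs with covariance $\sum_k\lambda_ke_k(x-x')$, where $\lambda_k=\lambda_{-k}\asymp(1+|k|)^{-2\nu-d}$ and $\nu>0$.

**(A3)** The prior $\pi_\sigma$ is concentrated on $(\sigma_{\min},\infty)$, where $0\le\sigma_{\min}<\sigma^*$, and has a continuous positive density there. If $\sigma_{\min}=0$, then $\pi_\sigma(\sigma)\ge\exp(-\sigma^{-\kappa})$ for some $\kappa>0$ and all small $\sigma$.

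Additive wrapped Gaussian or von Mises observation noise satisfies (A1). Assumption (A2) covers the periodic Matérn kernels. An inverse-gamma prior on $\sigma^2$ satisfies (A3) with $\sigma_{\min}=0$. Throughout,

$$\gamma=\frac d{2\nu+d}.$$

### 2.2 Structured Variational Inference

Let $p_\theta(X,Y)$ be the complete-data density, $p_\theta(Y)$ its marginal, and $\ell(\theta)=\log p_\theta(Y)$. For $\alpha\in(0,1]$ and $q=q_{\boldsymbol\theta}\otimes q_{\boldsymbol X}$, define

$$\Psi_\alpha(q)=\alpha\Big\{\ell(\theta^*)-\mathbb E_q\log\frac{p_\theta(X,Y)}{q_{\boldsymbol X}(X)}\Big\}+D(q_{\boldsymbol\theta}\,\|\,\pi).\tag{2}$$

Up to a constant factor, this is the $\alpha$-VB objective of Yang *et al.* (2020) and Wang *et al.* (2022). Minimizing $\Psi_1$ is ordinary variational Bayes. Both factors of $q$ are unrestricted. We let $\widehat q$ be any measurable choice with $\Psi_\alpha(\widehat q)\le\inf_q\Psi_\alpha(q)+(\log n)^2$.

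Let $\mathbb Q$ be the joint law obtained by drawing $Y$ from the truth and then $(\theta,X)$ from $\widehat q$. We record the error of $f$ along the fitted states by the probability measure

$$\mathcal E_n=\frac1n\sum_{t=0}^{n-1}\delta_{f(X_t)-f^*(X_t)}\quad\text{on }\mathbb T.$$

We call $\widehat q$ **consistent** if, in $\mathbb Q$-probability,

$$\sigma\to\sigma^*,\qquad \mathcal E_n\to\delta_0\ \text{ weakly},\qquad\int_{\mathbb T}|f-f^*|_{\mathbb T}^2\,dx\to0.$$

## 3 A Sharp Threshold for Variational Consistency

**Theorem 1.** *Assume (A1)–(A3) with $\sigma_{\min}=0$. The following hold for every truth $\theta^*$.*

1. *If $\nu>1$ and $\alpha\in(0,1]$, there is $\varepsilon>0$ such that*
$$\mathbb Q(\sigma\le n^{-\varepsilon})\to1,\qquad\mathcal E_n\to\phi_{\sigma^*}\ \text{ weakly in }\mathbb Q\text{-probability}.$$
2. *If $\nu\le1$ and $\alpha\in(0,1)$, then $\widehat q$ is consistent.*
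3. *If $\nu\le1$ and $\alpha=1$, then $\widehat q$ is consistent provided that $\int\exp(c\sigma^{-\kappa'})\,d\pi_\sigma<\infty$ for some $c>0$ and $\kappa'>2d$. When $\nu<1$, $\kappa'=2d$ suffices.*

In part 1, the error of the fitted transition function has, in the limit, exactly the law of the true process noise. All of the randomness of the system is thus attributed to $f$. Parts 1 and 2 give a complete dichotomy for $\alpha<1$, the range studied by Wang *et al.* (2022). Part 3 extends the dichotomy to $\alpha=1$ under a tail condition, which inverse-gamma priors meet when $d=1$ and $\nu<1$.

One might expect that, if the prior imposes a lower bound on $\sigma$, the collapse would simply stop at that bound. In fact it disappears.

**Theorem 2.** *Assume (A1)–(A3) with $0<\sigma_{\min}<\sigma^*$. Then $\widehat q$ is consistent for every $\nu>0$ and $\alpha\in(0,1]$.*

## 4 Applications

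### 4.1 Comparison with the Exact Posterior

The theorem of Doob (1949) says that the posterior of an identifiable model is consistent at almost every truth drawn from the prior. Structured VI does not inherit this property.

**Corollary 1.** *Let $\sigma_{\min}=0$, $\nu>1$ and $\alpha=1$. For $\pi$-almost every $\theta^*$, the exact posterior is consistent for the distance $|\sigma-\sigma^*|+\sup_x|f(x)-f^*(x)|_{\mathbb T}$. For every $\theta^*$, this distance converges to $\sigma^*+\sqrt d/2$ under the variational posterior.*

### 4.2 Comparison with Variational Risk Bounds

Let $\mu_q=\mathbb E_q\sum_{t=0}^{n-1}\delta_{X_t}$ be the occupation measure of the fitted states on $\mathbb T$.

**Corollary 2.** *Let $\sigma_{\min}=0$ and $\alpha<1$. The risk $\int n^{-1}D_\alpha(p_\theta\|p_{\theta^*})\,\widehat q_{\boldsymbol\theta}(d\theta)$ for the law of $Y$ is $O_P(n^{\gamma-1})$. If $\nu>1$, it is $O_P(n^{\gamma-1-\delta})$ for some $\delta>0$. In that case, w.h.p. more than half of the mass of $\mu_{\widehat q}$ lies in a set of volume $O(n^{-\delta/2})$.*

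So in the inconsistent regime the risk is smaller than the usual nonparametric rate $n^{-2\nu/(2\nu+d)}$. At the same time the fitted states concentrate on a vanishing set, although the true states have a bounded density.

## 5 Comments on Implementation

The proofs compare $\widehat q$ only with the distributions $q_fq_\sigma q_{\boldsymbol X}$ of Lemma 8, in which $q_f$ is Gaussian and $q_{\boldsymbol X}$ is Markov. The theorems therefore hold for every subfamily of product distributions that contains these.

Parts 1 and 2 of Theorem 1 also hold if $\sigma\in[e^{-n},e^n]$ is treated as a hyperparameter and optimized. To see this, spread $\sigma^{-2}$ uniformly over a window of relative half-width $1/n$ around its optimum, and give $\log\sigma$ a Cauchy prior. The objective changes by $O(\log n)$, so the comparison with Lemma 8 is preserved.

Theorem 2 gives a simple safeguard: constrain $\sigma$ to exceed a small fixed constant. Away from zero, the Occam term below decreases in $\sigma$, in line with the inflated noise estimates of Ialongo *et al.* (2019). The collapse concerns the global optimum in large samples. We make no claim about the sample size at which it appears, or about whether a local optimizer finds it.

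## 6 Proof Sketch of Theorem 1

Let $\mathbb H$ be the space of real functions with norm $\|u\|_{\mathbb H}^2=\sum_k|\hat u(k)|^2/\lambda_k<\infty$. For a finite measure $\mu$ on $\mathbb T$, let $T_\mu$ be the operator on $\mathbb H$ with quadratic form $\int u^2d\mu$. Define

$$G(\mu)=\log\det(I+T_\mu),\qquad N(\mu)=\#\{\text{eigenvalues of }T_\mu\text{ that are}\ge1\}.$$

The function $G$ is the familiar complexity term of GP regression (Seeger *et al.*, 2008). Optimizing over the law of $f$ leaves the Occam term $\frac d2G(\alpha\mu_q/\sigma^2)$ in (2). Heuristically, if $\mu_q$ has density $np$, this term is of order

$$(n/\sigma^2)^\gamma\int p^\gamma.\tag{3}$$

We show that for every $\sigma<\sigma^*$ there is an oscillating function $\tilde f$ such that $(\tilde f,\sigma)$ reproduces the law of all $n$ observations up to $o(1)$ in total variation. Its prior cost is $o(n^\gamma)$, even if $\sigma$ is a small negative power of $n$. In this range of $\sigma$, no function can raise the log-likelihood by more than a small power of $n$. Hence (3) decides among these systems.

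If $\sigma$ stays away from zero, the data determine $p$. The largest feasible noise level then minimizes (3), and that level is $\sigma^*$. If $\sigma\to0$, the states can gather in clusters of width $\sigma$, spaced too finely for the observations to resolve. With $R$ clusters, (3) becomes

$$n^\gamma R^{1-\gamma}\sigma^{2\gamma(\nu-1)}.$$

The number $R$ must diverge, but it can be an arbitrarily small power of $n$. Collapse is therefore favorable exactly when $\nu>1$. The supplement gives complete proofs, which do not rely on (3).

## 7 Discussions

Retaining all dependence among the hidden states does not guarantee consistency once the dynamics are nonparametric, and a vanishing Rényi risk does not guarantee it either. Three questions remain open. The first is whether the tail condition in part 3 of Theorem 1 can be removed. The second concerns non-periodic models on $\mathbb R^d$: our construction needs a transition density that is bounded below, so the answer there may also depend on the signal-to-noise ratio. The third is the effect of learning the kernel, which changes the balance between the prior cost and the Occam term.

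---

# Supplementary Material

The true chain on $\mathbb T$ has a transition density that is bounded below. It is therefore uniformly ergodic, and its invariant density $p^*$ is smooth and positive. Put $G_n(\sigma)=G(\alpha np^*/\sigma^2)$.

## A Bounds on the Occam Term

On positive trace-class operators, $\log\det(I+\cdot)$ is monotone and subadditive. We also use $G\ge N\log2$, and $G(a\mu)\le aG(\mu)$ for $a\ge1$. Parts (a) and (b) of the next lemma use classical partition arguments in the style of Birman & Solomyak (1967).

**Lemma 1.** *Let $\mu$ have total mass $m$.*

*(a) If $\mu$ is supported in a cube of side $l\le1$, then $G(\mu)\le C\{(ml^{2\nu})^\gamma+\log(2+m)\}$.*

*(b) If every union of at most $M$ dyadic cubes of side $h$ has $\mu$-measure at most $m/2$, then $1+N(\mu)\ge c\min\{M,mh^{2\nu}\}$.*

*(c) Fix $s>0$ and $b>\gamma/d$. Suppose $\mu_n,\mu_n'$ have mass $n$ and $\sum_Q|\mu_n(Q)-\mu_n'(Q)|=o(n)$, where $Q$ runs over the dyadic cubes of a side $h\asymp n^{-b}$. Then $G(s\mu_n)-G(s\mu_n')=o(n^\gamma)$.*

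**Proof.** (a) Divide the cube into $j^d$ subcubes of side $h=l/j$, and fix an integer $p>\nu$. Split $u=u_0+u_1$, where $u_0$ contains the frequencies $|k|\le1/h$. By Cauchy–Schwarz,

$$\|u_1\|_\infty\le Ch^\nu\|u\|_{\mathbb H},\qquad\|\partial^pu_0\|_\infty\le Ch^{\nu-p}\|u\|_{\mathbb H}.$$

Require the Taylor polynomial of $u_0$ of degree $p-1$ to vanish at the center of each subcube. This defines a subspace of codimension at most $Cj^d$, on which $|u|\le Ch^\nu\|u\|_{\mathbb H}$ throughout the cube. The compression of $T_\mu$ to this subspace has trace at most $Cmh^{2\nu}$.

By interlacing, the decreasing eigenvalues of $T_\mu$ satisfy $\sum_{i>Cj^d}\beta_i\le Cml^{2\nu}j^{-2\nu}$. Hence $\beta_i\le Cml^{2\nu}i^{-1/\gamma}$ for all $i$ above a constant, while $\beta_i\le Cm$ for all $i$. Summing $\log(1+\beta_i)$ proves (a).

(b) Call a dyadic cube $Q$ of side $l$ *heavy* if $\mu(Q)l^{2\nu}\ge C_0$, and *light* otherwise. We claim that, for a suitable $C_0$, at most $C_1(1+N(\mu))$ cubes of each side are heavy.

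We may assume $l\le1/4$. Select at least a fraction $4^{-d}$ of the heavy cubes so that their threefold dilations are disjoint. For each selected $Q$, let $u_Q$ be a rescaled copy of a fixed smooth bump, equal to $l^\nu$ on $Q$ and supported in the dilation. For $u=\sum a_Qu_Q$ and each integer $p\ge0$, the Sobolev norm satisfies $\|u\|_{H^p}^2\le C_pl^{2\nu+d-2p}|a|^2$. Interpolation gives $\|u\|_{\mathbb H}^2\le C|a|^2$, whereas $\int u^2d\mu\ge C_0|a|^2$. Taking $C_0\ge C$, the claim follows from the min–max principle.

If $C_1(1+N(\mu))>M$, we are done. Otherwise the light cubes of side $h$ carry mass at least $m/2$. Each lies in a maximal light cube, which is either $\mathbb T$ or a child of a heavy cube. Summing over dyadic $l$,

$$m/2\le C(1+N(\mu))\sum_{l\ge h}l^{-2\nu}\le C(1+N(\mu))h^{-2\nu}.$$

(c) Remove mass $o(n)$ from each measure so that the two agree on every $Q$. By (a) and subadditivity, this changes $G$ by $o(n^\gamma)$. Couple the remaining measures $\mu,\mu'$ within cubes by a measure $\Lambda$. Let $S$ be the operator with quadratic form $\int(u(x)-u(x'))^2d\Lambda$. Then

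$$T_\mu\preceq(1+1/\log n)\,T_{\mu'}+(1+\log n)\,S.$$

By symmetry and (a), it suffices to show that $\log\det(I+C(\log n)S)=o(n^\gamma)$.

Let $P$ be the projection onto frequencies $|k|\le n^{b_0}$, where $0<b_0<\gamma/d$. We have $S\preceq2PSP+2P^\perp SP^\perp$. The first term has rank $O(n^{db_0})$ and norm $O(n)$, so it contributes $o(n^\gamma)$. For $0<a<\min(\nu,1)$, the second has trace at most

$$Cn\sum_{|k|>n^{b_0}}\lambda_k(|k|h)^{2a}\le Cn^{1-2ab+(2a-2\nu)b_0}.$$

As $b_0\uparrow\gamma/d$, the exponent tends to $\gamma-2a(b-\gamma/d)<\gamma$. Taking $b_0$ close to $\gamma/d$ completes the proof. ∎

## B A Uniform Likelihood Bound

**Lemma 2.** *For each $\varepsilon>0$, w.h.p., simultaneously for all Borel periodic $f$ and all $\sigma>0$,*

$$\ell(f,\sigma)-\ell(\theta^*)\le n^\varepsilon(1+1/\sigma)^{2d+\varepsilon}.$$

**Proof.** Let $s=\sigma/\sqrt2$, $L=\lceil(\log n)/\sigma\rceil$, $\mathcal Z=L^{-1}\mathbb Z^d/\mathbb Z^d$ and $S=L^d$. On $\mathbb R^d$,

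$$\mathcal N(x;z,s^2I)\,\mathcal N(z;u,s^2I)=\mathcal N(x;u,\sigma^2I)\,\mathcal N\big(z;\tfrac{x+u}2,\tfrac{\sigma^2}4I\big).$$

By Poisson summation, the Riemann sum over $L^{-1}\mathbb Z^d$ of an isotropic Gaussian density with variance at least $\sigma^2/4$ is $1+O(n^{-2})$, uniformly in its mean. Summing over $z$ and periodizing gives, for large $n$,

$$\phi_\sigma(x-u)\le(1+1/n)\sum_{z\in\mathcal Z}\phi_s(x-z)\,w(z\mid u),$$

where $w(\cdot\mid u)$ is the probability vector proportional to $\phi_s(\cdot-u)$. Consequently,

$$p_\theta(y)\le e\sum_{z_1,\dots,z_{n+1}}\prod_{t=1}^n\Gamma_{z_tz_{t+1}}(y_t),\qquad\Gamma_{zz'}(y)=\int_{\mathbb T} g(y\mid x)\phi_s(x-z)w(z'\mid f(x))\,dx.\tag{4}$$

Here $\sum_{z'}\int\Gamma_{zz'}\,dy=1$ for each $z$.

Each $\Gamma_{zz'}$ has the form $\int g(\cdot\mid x)\rho(dx)$ for a subprobability measure $\rho$. Fix $\varepsilon'>0$. By (A1), such a function is determined to uniform accuracy $\eta$ by $O(\eta^{-\varepsilon'/2})$ Fourier coefficients of $\rho$, each known to accuracy $c\eta$. These functions therefore have an $\eta$-net of log-cardinality $O(\eta^{-\varepsilon'})$.

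Take $\eta=1/(nS)$, and replace each $\Gamma_{zz'}$ in (4) by its approximation from the net plus $\eta$. The integrated row sums are then at most $1+2/n$. Thus, for a given $L$, every $p_\theta$ is dominated by one of $\exp\{CS^2(nS)^{\varepsilon'}\}$ fixed functions, each with integral at most $e^3S$.

Apply Markov's inequality to the ratios of these functions to $p_{\theta^*}$, allowing total failure probability $1/(nL^2)$ for each $L$. W.h.p. this gives $\ell(\theta)-\ell(\theta^*)\le CS^2(nS)^{\varepsilon'}$ for all $\theta$. Choosing $\varepsilon'$ small proves the lemma. ∎

## C Lower Bounds on the Objective

Let $\mathbb P$ be the law of $(\theta,X,Y)$ when $\theta\sim\pi$. Call a data-dependent sequence of product distributions $q$ *admissible* if $\Psi_\alpha(q)\le o_P(n)$. In this section and the next, $\mathbb Q$ is defined using $q$. The following change of measure is standard; Ray & Szabó (2022) use a related argument.

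**Lemma 3.** *For any measurable $W(\theta,X,Y)\ge0$, with probability at least $1-1/n$,*

$$\mathbb E_qW\le\Psi_1(q)+\log\mathbb E_{\mathbb P}e^W+\log n\quad\text{for all }q.\tag{5}$$

*If $q$ is admissible and $\mathbb P(B_n)\le Ce^{-cn}$, then $\mathbb Q(B_n)\to0$.*

**Proof.** By Jensen's inequality, $\mathbb E_qW-\Psi_1(q)$ is at most the logarithm of $\int e^Wp_\theta(X,Y)\,dX\,d\pi/p_{\theta^*}(Y)$. Under the truth this ratio has mean $\mathbb E_{\mathbb P}e^W$, so Markov's inequality gives (5). For the second claim, take $W=cn1_{B_n}$ and use $\alpha\Psi_1\le\Psi_\alpha$. ∎

Now suppose that $\Psi_\alpha(q)<\infty$, and write $\mu=\mu_q$ and $\omega=\sigma^{-2}$. Then $q_{\boldsymbol X}$ has a density, finite entropy and finite second moments. Let $m\in L^2(\mu)$ be the regression function of $X_t$ on $X_{t-1}$ modulo $\mathbb Z^d$, with $t$ chosen uniformly. Writing $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm,

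$$\sum_t\mathbb E_{q_{\boldsymbol X}}|X_t-f(X_{t-1})|^2=v+\|f-m\|_\mu^2.\tag{6}$$

Here $v>0$ because $q_{\boldsymbol X}$ has a density. Finiteness of (2) therefore makes $\omega$, $\log\omega$ and $\omega\|f\|_\mu^2$ integrable under $q$. Define

$$\bar\sigma^{-2}=\mathbb E_q\omega,\qquad\bar f=\bar\sigma^2\,\mathbb E_q(\omega f),\qquad\bar\theta=(\bar f,\bar\sigma),\qquad J=\log\mathbb E_q\omega-\mathbb E_q\log\omega,$$

taking any Borel version of $\bar f\in L^2(\mu)$. Expanding the square in (6) around $\bar f$ gives the identity

$$\begin{aligned}\Psi_\alpha(q)={}&\alpha\big\{\ell(\theta^*)-\ell(\bar\theta)+D(q_{\boldsymbol X}\|p_{\bar\theta}(\cdot\mid Y))\big\}+\frac{\alpha nd}2J\\&+\frac\alpha2\mathbb E_q\big(\omega\|f-\bar f\|_\mu^2\big)+D(q_{\boldsymbol\theta}\|\pi).\end{aligned}\tag{7}$$

**Lemma 4.** *For every such $q$,*

$$\Psi_\alpha(q)\ge\alpha\{\ell(\theta^*)-\ell(\bar\theta)\}+\frac{\alpha nd}2J+\frac d2\mathbb E_qG(\alpha\mu/\sigma^2).\tag{8}$$

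*If $\alpha<1$, then w.h.p., for all $q$,*

$$\Psi_\alpha(q)\ge c\,\mathbb E_qN(\alpha\mu/\sigma^2)-\log n.\tag{9}$$

*If $q$ is admissible, then*

$$\log(\sigma/\bar\sigma)\text{ is bounded in }\mathbb Q\text{-probability}.\tag{10}$$

**Proof.** Let $\beta_i$ be the positive eigenvalues of $T_\mu$. For $u\in L^2(\mu;\mathbb R^d)$, the Gibbs variational formula and the Karhunen–Loève expansion give

$$\begin{aligned}F_u(s)&:=\min_{q_f}\Big\{\frac s2\mathbb E_{q_f}\|f-u\|_\mu^2+D(q_f\|\pi_f)\Big\}\\&=\frac d2G(s\mu)+\frac12\sum_i\frac{s|u_i|^2}{1+s\beta_i}+\frac s2\|u_\perp\|_\mu^2,\end{aligned}\tag{11}$$

where the $u_i$ are the coefficients of $u$ in that expansion and $u_\perp$ is the remainder. Applying (11) to (7) conditionally on $\sigma$, with $u=\bar f$, proves (8).

For (9), define $q'$ by keeping $q_{\boldsymbol X}$ and the law of $\sigma$, and letting the law of $f$ given $\sigma$ attain $F_m(\omega)$. By (2) and (6),

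$$\Psi_\alpha(q)-\alpha\Psi_1(q')\ge\mathbb E_q\{F_m(\alpha\omega)-\alpha F_m(\omega)\}.$$

The last two terms of (11) are concave in $s$ and vanish at zero, so their contribution is nonnegative. The function $x\mapsto\log(1+\alpha x)-\alpha\log(1+x)$ is positive and increasing on $(0,\infty)$. The right side is therefore at least $c\,\mathbb E_qN(\alpha\omega\mu)$. Finally, $\Psi_1(q')\ge-\log n$ by (5) with $W=0$.

For (10), (A1) gives $|\ell(\theta)|\le Cn$ for every $\theta$. Hence $J\le C$ w.h.p., by (8). Since $J=\mathbb E_q(z-1-\log z)$ with $z=\bar\sigma^2/\sigma^2$, Markov's inequality proves the claim. ∎

## D Draws from an Admissible Distribution

On $\mathbb T$, define

$$\rho_n=\frac1n\sum_{t=1}^n\delta_{X_t},\qquad\bar\rho_n=\frac1n\sum_{t=1}^n\phi_\sigma(\cdot-f(X_{t-1})).$$

By Azuma's inequality and Lemma 3, averages of bounded martingale differences under $\mathbb P(\cdot\mid\theta)$ tend to zero in $\mathbb Q$-probability.

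**Lemma 5.** *Let $q$ be admissible. In $\mathbb Q$-probability, $\bar\rho_n\to p^*$ weakly, $(\sigma-\sigma^*)_+\to0$, and*

$$\hat\phi_\sigma(k)\,\hat{\mathcal E}_n(k)\to\hat\phi_{\sigma^*}(k)\quad\text{for every }k\in\mathbb Z^d.\tag{12}$$

**Proof.** For bounded $u$, put $\bar u(x)=\int u(y)g(y\mid x)\,dy$. Under $\mathbb P$, given $(\theta,X)$, the variables

$$u(Y_{t-1})v(Y_t)-\bar u(X_{t-1})\bar v(X_t)$$

are bounded and centered. They are independent along even $t$, and also along odd $t$. By Hoeffding's inequality and Lemma 3, their average tends to zero under $\mathbb Q$.

Under $\mathbb Q$ the data have their true law, so the ergodic theorem identifies the limit of the average of $u(Y_{t-1})v(Y_t)$. By (A1) and the Hahn–Banach theorem, the functions $\bar u$ are dense in $C(\mathbb T)$. Hence, for every $\psi\in C(\mathbb T\times\mathbb T)$,

$$\frac1n\sum_t\psi(X_{t-1},X_t)\to\iint\psi(x,x')\,p^*(x)\,\phi_{\sigma^*}(x'-f^*(x))\,dx\,dx'.$$

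The limit is unchanged if each summand is replaced by its $\mathbb P$-conditional mean given $\theta$ and the past. Taking $\psi=e_{-k}(x')$ gives the convergence of $\bar\rho_n$. Taking $\psi=e_{-k}(x'-f^*(x))$ gives (12). Since $|\hat{\mathcal E}_n(k)|\le1$, (12) implies $(\sigma-\sigma^*)_+\to0$. ∎

**Lemma 6.** *Let $q$ be admissible.*

*(a) Suppose that $q(\sigma\ge r_0)\ge1/2$ w.h.p. for some $r_0>0$. Then $G(\alpha\mu_q/s^2)=G_n(s)+o_P(n^\gamma)$ for every fixed $s>0$.*

*(b) Fix $r\in(0,2\sigma^*]$ and a sequence $1\le M\le n^a$ with $a<1$. With $\mathbb Q$-probability tending to one, $\sigma\le r$ implies*

$$1+N(\alpha\mu_q/\sigma^2)\ge c\min\big\{M,\ n\sigma^{2\nu-2}r^{-2\nu}M^{-2\nu/d}\big\},\tag{13}$$

*where $c$ does not depend on $r$.*

**Proof.** Let $h$ be a dyadic side length depending on $n$ and $\sigma$. Let $S$ range over unions of at most $M\le n^a$ dyadic cubes of side $h$. We first show that

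$$\sup_S\{\rho_n(S)-\bar\rho_n(S)\}\to0\quad\text{in }\mathbb Q\text{-probability}.\tag{14}$$

For $I\subset\{1,\dots,n\}$ with $|I|\le M$, let $S_t^I$ be the union of the cubes containing the points $X_i$ with $i\in I$ and $i<t$. Under $\mathbb P(\cdot\mid\theta)$, the variables

$$1\{X_t\in S_t^I\}-\int_{S_t^I}\phi_\sigma(x-f(X_{t-1}))\,dx$$

are martingale differences. There are $e^{o(n)}$ choices of $I$. By Azuma's inequality, a union bound and Lemma 3, their averages tend to zero under $\mathbb Q$, uniformly in $I$. Given $S$, let $I$ consist of the first visit times to its cubes. Then $S_t^I\subset S$ and $1\{X_t\in S\}\le1\{t\in I\}+1\{X_t\in S_t^I\}$. This proves (14).

(a) Take $h\asymp n^{-b}$ with $\gamma/d<b<1/d$, and $M=h^{-d}$. Put $Z=\sum_Q|\rho_n(Q)-p^*(Q)|$. On $\{\sigma\ge r_0\}$ the densities $\bar\rho_n$ are uniformly Lipschitz, so their weak convergence to $p^*$ implies uniform convergence. Together with (14), this gives $Z\,1\{\sigma\ge r_0\}\to0$ under $\mathbb Q$.

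The variable $Z$ is bounded and depends only on $X$. Since $q$ is a product, $\mathbb E_qZ\cdot q(\sigma\ge r_0)=o_P(1)$. Hence $\sum_Q|\mu_q(Q)-np^*(Q)|=o_P(n)$, and Lemma 1(c) applies.

(b) With $\mathbb Q$-probability tending to one,

$$\sigma\le r\quad\Longrightarrow\quad\|\bar\rho_n\|_\infty\le C(r/\sigma)^d,\tag{15}$$

where $C$ does not depend on $r$. For $r\ge1/4$, this follows from $\|\phi_\sigma\|_\infty\le C(1+\sigma^{-d})$. For $r<1/4$, average the inequality

$$\phi_\sigma(z+u)+\phi_\sigma(z-u)\ge2e^{-1/2}\phi_\sigma(z)$$

over $|u|\le\sigma$. This gives $\bar\rho_n(x)\le C\sigma^{-d}\bar\rho_n(B(x,r))$. Lemma 5 and a finite covering by balls of radius $2r$ give $\sup_x\bar\rho_n(B(x,r))\le Cr^d$ with probability tending to one, proving (15).

Choose a dyadic $h\asymp(\sigma/r)M^{-1/d}$ with a sufficiently small constant. By (14) and (15), the event

$$B=\{\sigma\le r,\ \sup_S\rho_n(S)>1/4\}$$

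satisfies $\mathbb Q(B)\to0$. Since $q$ is a product, with $\mathbb Q$-probability tending to one the section of $B$ at the drawn $\sigma$ has $q_{\boldsymbol X}$-probability at most $1/8$. For such a $\sigma\le r$, every $S$ satisfies $\mu_q(S)\le3n/8+1\le n/2$. Lemma 1(b) now gives (13). ∎

## E Upper Bounds on the Objective

The next lemma replaces process noise by oscillations of $f$. The idea of realizing a prescribed local distribution through rapid oscillation is due to Young (1969). We need a smooth version that is accurate enough to match the law of the entire sample.

**Lemma 7.** *Fix $\sigma_1<\sigma^*$ and $\eta>0$. Let $\tilde\sigma\in[1/n,\sigma_1]$ be deterministic, and put $K=\lceil n^\eta\rceil$ and $B=K(1+1/\tilde\sigma)$. For large $n$, there are a smooth periodic $\tilde f$ and a set $\mathcal G$ of $O(K^d)$ points such that $\tilde\theta=(\tilde f,\tilde\sigma)$ has the following properties.*

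1. *$\|\tilde f\|_{\mathbb H}^2\le B^{C_2}$, where $C_2$ depends only on $d$ and $\nu$.*
2. *$P_{\tilde\theta}(\tilde f(X_t)\notin\mathcal G)\le\tilde\sigma^3$ for every $t\ge0$.*
3. *$\int|p_{\tilde\theta}(y)-p_{\theta^*}(y)|\,dy_1\cdots dy_n\to0$.*

**Proof.** Call a quantity *negligible* if it is $O(n^{-p})$ for every $p$. Degrees of trigonometric polynomials refer to the maximum norm of the frequency.

*Step 1: weights.* Let $s^2=\sigma^{*2}-\tilde\sigma^2$ and $\psi(x,u)=\phi_s(u-f^*(x))$. As $n$ varies, these functions are equicontinuous and uniformly bounded below. Truncate the Fourier series of $\psi$ in $u$ at degree $3K$. Then apply in $x$ the product de la Vallée Poussin operator, which preserves the coefficients of degree at most $K$ and removes those of degree above $2K$. The result $\psi_K$ satisfies $\|\psi_K-\psi\|_\infty\to0$, so $\psi_K\ge c$ for large $n$.

Let

$$\mathcal G=\{c_1,\dots,c_R\}=(6K+1)^{-1}\{0,\dots,6K\}^d,\qquad c_{R+1}=c_1,\qquad\tau=B^{-d-4}.$$

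Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Lambda$ be the law of $c_I+(c_{I+1}-c_I)\chi(U)$, where $I$ and $U$ are independent and uniform on $\{1,\dots,R\}$ and $[0,1]$. Let $\Lambda_K$ be the Fourier series of $\Lambda$ truncated at degree $3K$, so that $|\Lambda_K|\le R$. Define

$$w_i(x)=\frac{\psi_K(x,c_i)-\tau\Lambda_K(c_i)}R,\qquad m_x=\sum_iw_i(x)\delta_{c_i}+\tau\Lambda.$$

The weights are positive for large $n$, because $\tau R\to0$. Averaging over $\mathcal G$ integrates trigonometric polynomials of degree $6K$ exactly. Hence $\sum_iw_i=1-\tau$, and

$$\hat m_x(k)=\int\psi_K(x,u)e_{-k}(u)\,du\qquad\text{for }|k|_\infty\le3K.\tag{16}$$

For every $k$, the function $x\mapsto\hat m_x(k)$ has degree at most $2K$.

*Step 2: the function.* Put $b_i(x)=\sum_{j\le i}w_j(x)+(i-1)\tau/R$. For $z\in[0,1]$, let

$$\Phi(x,z)=c_1+\sum_{i=1}^R(c_{i+1}-c_i)\,\chi\big(R(z-b_i(x))/\tau\big).$$

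This path stays at $c_i$ for time $w_i(x)$, and then moves to $c_{i+1}$ in time $\tau/R$. It extends smoothly and periodically in $z$, and $\Phi(x,U)$ has law $m_x$. By Bernstein's inequality for trigonometric polynomials, the derivatives of $\Phi$ of order $p$ are $O((RK/\tau)^p)=O(B^{(2d+5)p})$. Define

$$\tilde f(x)=\Phi(x,Lx_1),\qquad L=\lceil B^{2d+7}\rceil.$$

Property 1 follows by bounding the derivatives up to order $\lceil\nu+d/2\rceil$.

The map $x_1\mapsto Lx_1-b_i(x)$ has derivative at least $L/2$ and increases by $L$ over one period. The set of $x$ at which $\tilde f$ is making its $i$th move therefore has volume at most $2\tau/R$. Each $X_t$ has density at most $C(1+1/\tilde\sigma)^d$ on $\mathbb T$. So the probability in property 2 is at most $C\tau(1+1/\tilde\sigma)^d\le\tilde\sigma^3$.

*Step 3: averaging.* For $|j|_\infty,|k|_\infty\le4B$, let $H(x,z)=e_j(x)e_{-k}(\Phi(x,z))$. Its derivatives of order $p$ are $O(B^{(2d+6)p})$. Expand $H$ in a Fourier series in $z$, substitute $z=Lx_1$, and integrate over $x$. After $p$ integrations by parts in $x_1$, the term of frequency $l\ne0$ is $O((|l|B)^{-p})$. Thus, uniformly in $j$ and $k$,

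$$\int e_j(x)e_{-k}(\tilde f(x))\,dx=\int e_j(x)\hat m_x(k)\,dx+\text{negligible}.\tag{17}$$

Let $\tilde Pa=\int a(x)\phi_{\tilde\sigma}(\cdot-\tilde f(x))\,dx$, and define $P^*$ in the same way from $\theta^*$. The $k$th Fourier coefficient of $\tilde Pe_j$ is $\hat\phi_{\tilde\sigma}(k)$ times the left side of (17). Since $\tilde\sigma B\ge K$, the sum of $\hat\phi_{\tilde\sigma}(k)$ over $|k|_\infty>3B$ is negligible. Using (16), (17) and $\hat\phi_{\tilde\sigma}\hat\phi_s=\hat\phi_{\sigma^*}$, we obtain two facts.

- **(I)** If $|j|_\infty\le K$, the Fourier coefficients of $(\tilde P-P^*)e_j$ of degree at most $3K$ are negligible.
- **(II)** If $2K<|j|_\infty\le4B$, then $\|\tilde Pe_j\|_\infty$ is negligible.

*Step 4: the law of the sample.* Let $g_y$ denote multiplication by $g(y\mid\cdot)$. Let $a$ be a filtering density of the true model, or the uniform density. By (A1), its derivatives of each order are bounded uniformly in time and in the observations. Both $a$ and $g(y\mid\cdot)$ therefore have degree $K$ up to negligible error.

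By (I) and Gaussian decay, $(\tilde P-P^*)a$ has frequencies in $3K<|k|_\infty\le3B$, up to negligible error. After multiplication by $g(y\mid\cdot)$, the frequencies lie in $2K<|k|_\infty\le4B$ and the coefficients are bounded. Since $\tilde P$ is an $L^1$ contraction, (II) shows that

$$\|\tilde Pg_y(\tilde P-P^*)a\|_1\text{ is negligible, uniformly in }y\text{ and }a.\tag{18}$$

Because $\tilde P$ preserves integrals, telescoping gives

$$p_{\tilde\theta}(y)-p_{\theta^*}(y)=\sum_{t=1}^np_{\theta^*}(y_{1:t-1})\int\tilde Pg_{y_n}\cdots\tilde Pg_{y_t}(\tilde P-P^*)a_{t-1}\,dx,$$

where $a_{t-1}$ is the true filtering density at time $t-1$. For every $u$ we have $\int\|\tilde Pg_yu\|_1\,dy\le\|u\|_1$. By (18), each of the $n$ summands therefore has negligible $L^1$ norm. This proves property 3. ∎

**Lemma 8.** *(a) For each fixed $\sigma_1\in(\sigma_{\min},\sigma^*)$,*

$$\Psi_\alpha(\widehat q)\le\tfrac d2G_n(\sigma_1)+o_P(n^\gamma).$$

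*In particular, $\Psi_\alpha(\widehat q)\le Cn^\gamma$ w.h.p., and $\widehat q$ is admissible.*

*(b) If $\nu>1$ and $\sigma_{\min}=0$, there is $\delta\in(0,\gamma)$ such that $\Psi_\alpha(\widehat q)\le n^{\gamma-\delta}$ w.h.p.*

**Proof.** Take $\tilde\theta$ from Lemma 7, and define $\tilde q$ by three independent factors.

- The states have law $p_{\tilde\theta}(\cdot\mid Y)$. Let $\mu$ be their occupation measure.
- The precision $\sigma^{-2}$ is uniform on $\tilde\sigma^{-2}[1-1/n,1+1/n]$.
- The difference $f-\tilde f$ has the centered Gaussian law that attains $F_0(\alpha/\tilde\sigma^2)$ in (11).

Then $\bar\theta=\tilde\theta$ and $J=O(n^{-2})$. Property 3 gives $\ell(\theta^*)-\ell(\tilde\theta)=o_P(1)$. By (7) and the Cameron–Martin formula,

$$\Psi_\alpha(\tilde q)=\frac d2G(\alpha\mu/\tilde\sigma^2)+\frac12\|\tilde f\|_{\mathbb H}^2+D(\tilde q_\sigma\|\pi_\sigma)+o_P(1).\tag{19}$$

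(a) Take $\tilde\sigma=\sigma_1$ and $\eta$ small. The norm and divergence terms in (19) are $o(n^\gamma)$, and the first term is $O(n^\gamma)$ by Lemma 1(a). Thus $\tilde q$ is admissible. Applying Lemma 6(a) to $\tilde q$ proves the bound.

(b) Take $\tilde\sigma=n^{-\zeta}$ and $\eta\le\zeta$. By property 1 and (A3), for small $\zeta$ the norm and divergence terms are $O(n^{\gamma/2})$.

Let $S$ be the union of the cubes of side $\tilde\sigma\log n$ centered at the points of $\mathcal G$. Property 2 and a Gaussian tail bound give $\mathbb E_{\tilde\theta}\,\mu(S^c)=O(n\tilde\sigma^3)$. Hence $\mu(S^c)\le n\tilde\sigma^{5/2}$ with probability tending to one under $\tilde\theta$, and by property 3 also under $\theta^*$. Apply Lemma 1(a) to each cube and to $S^c$. Subadditivity gives

$$G(\alpha\mu/\tilde\sigma^2)\le CK^d\big\{\big(n\tilde\sigma^{2\nu-2}\log^{2\nu}n\big)^\gamma+\log n\big\}+C(n\tilde\sigma^{1/2})^\gamma.$$

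Since $\nu>1$, choosing $\eta$ sufficiently small relative to $\zeta$ proves (b). ∎

## F Proofs of Theorems 1 and 2

In this section $\mu$ and $\bar\theta$ refer to $\widehat q$, which is admissible by Lemma 8.

### F.1 Inconsistency

Let $\nu>1$ and $\sigma_{\min}=0$, and fix a small $\varepsilon>0$. By Lemma 5, (10) and Lemma 6(b), w.h.p. the following event has $\widehat q$-probability at least $1/2$: we have $n^{-\varepsilon}\bar\sigma\le\sigma\le2\sigma^*$, and (13) holds with $r=2\sigma^*$ and $M=n^\gamma$.

Suppose in addition that $\bar\sigma\ge n^{-\varepsilon}$. Since $1-2\nu\gamma/d=\gamma$, it follows that

$$\mathbb E_{\widehat q}\,G(\alpha\mu/\sigma^2)\ge cn^{\gamma-4\varepsilon(\nu-1)}.$$

Combining (8), Lemma 2 and Lemma 8(b) gives

$$n^{\gamma-\delta}\ge cn^{\gamma-4\varepsilon(\nu-1)}-Cn^{(2d+2)\varepsilon}.$$

This is false for small $\varepsilon$ and large $n$. Thus $\bar\sigma<n^{-\varepsilon}$ w.h.p., and (10) gives $\mathbb Q(\sigma\le n^{-\varepsilon/2})\to1$. Now (12) shows that $\hat{\mathcal E}_n(k)\to\hat\phi_{\sigma^*}(k)$ for every $k$. This proves part 1 of Theorem 1.

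### F.2 Ruling Out Collapse

We show that, in all the remaining cases,

$$\bar\sigma\ge r_0\quad\text{w.h.p., for some }r_0>0.\tag{20}$$

Under the assumptions of Theorem 2 this is immediate. So let $\nu\le1$. We first claim that

$$\mathbb E_{\widehat q}\,N(\alpha\mu/\sigma^2)\le Cn^\gamma\quad\text{w.h.p.}\tag{21}$$

For $\alpha<1$, this follows from (9) and Lemma 8(a).

For $\alpha=1$, apply (5) with $W=c\sigma^{-\kappa'}$. Together with (10), this gives $\bar\sigma^{-\kappa'}=O_P(n^\gamma)$. By Lemma 2, for every $\varepsilon>0$,

$$\ell(\bar\theta)-\ell(\theta^*)\le n^{2d\gamma/\kappa'+\varepsilon}\quad\text{w.h.p.}$$

If $\kappa'>2d$, then (8) gives (21).

If $\kappa'=2d$ and $\nu<1$, then (8) bounds the expectation in (21) by $Cn^{\gamma+\varepsilon}$. Apply (13) with $r=2\sigma^*$ and $M=n^{\gamma+2\varepsilon}$. For small $\varepsilon$, its right side is at least $cM$ whenever $\sigma\le n^{-\gamma/(5d)}$. That event therefore has $\mathbb Q$-probability tending to zero. By (10), $\bar\sigma\ge n^{-\gamma/(4d)}$ w.h.p. A second application of Lemma 2 and (8) gives (21).

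Now fix a small $r$ and apply (13) with $M=(n/r^2)^\gamma$. Since $\nu\le1$, on $\{\sigma\le r\}$ we have

$$n\sigma^{2\nu-2}r^{-2\nu}M^{-2\nu/d}\ge nr^{-2}M^{-2\nu/d}=M.$$

By (21), $\widehat q(\sigma\le r)\le Cr^{2\gamma}+o_P(1)$, where $C$ does not depend on $r$. Choose $r$ with $Cr^{2\gamma}<1/4$. The bound $J\le C$ from the proof of Lemma 4 gives a constant $C'$ such that $\widehat q(\sigma\le C'\bar\sigma)\ge1/2$ w.h.p. Hence $C'\bar\sigma>r$ w.h.p., which proves (20).

### F.3 Consistency

By (20) and Markov's inequality, $\widehat q(\sigma\ge r_0/2)\ge3/4$ w.h.p., so Lemma 6(a) applies. Fix $\sigma_{\min}<\sigma_0<\sigma_1<\sigma^*<\sigma_2$. From (8), (20), Lemma 2 and Lemma 8(a),

$$\mathbb E_{\widehat q}\,G(\alpha\mu/\sigma^2)\le G_n(\sigma_1)+o_P(n^\gamma).$$

By Lemma 5, $\widehat q(\sigma>\sigma_2)=o_P(1)$. Monotonicity and Lemma 6(a) then give

$$\mathbb E_{\widehat q}\,G(\alpha\mu/\sigma^2)\ge G_n(\sigma_2)+\widehat q(\sigma\le\sigma_0)\{G_n(\sigma_0)-G_n(\sigma^*)\}-o_P(n^\gamma).$$

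By Lemma 1(a), $G_n(\sigma_1)-G_n(\sigma_2)\le C(\sigma_2^2/\sigma_1^2-1)n^\gamma$. By Lemma 1(b) with $h\asymp n^{-\gamma/d}$ and $M=h^{-d}/(2\|p^*\|_\infty)$,

$$G_n(\sigma_0)-G_n(\sigma^*)\ge N(\alpha np^*/\sigma^{*2})\log\frac{1+\sigma^{*2}/\sigma_0^2}2\ge c(\sigma_0)\,n^\gamma.$$

Therefore

$$\widehat q(\sigma\le\sigma_0)\le C(\sigma_0)\,(\sigma_2^2/\sigma_1^2-1)+o_P(1).$$

Let $\sigma_1,\sigma_2\to\sigma^*$. Since $\sigma_0$ was arbitrary, $\sigma\to\sigma^*$ in $\mathbb Q$-probability. By (12), $\mathcal E_n\to\delta_0$.

Finally, put $\Delta=|f-f^*|_{\mathbb T}^2$. We have just shown that $\int\Delta\,d\rho_n\to0$. Azuma's inequality and Lemma 3 give $\int\Delta\,\bar\rho_n\,dx\to0$. On $\{\sigma\ge\sigma^*/2\}$ we have $\bar\rho_n\ge c$, so $\int\Delta\,dx\to0$. This proves parts 2 and 3 of Theorem 1, and Theorem 2. ∎

## G Proofs of the Corollaries

**Proof of Corollary 1.** Choose bounded functions $u_i$ such that the $\bar u_i$ are dense in $C(\mathbb T)$. Under any $\theta$, the almost sure limits of $n^{-1}\sum_tu_i(Y_{t-1})u_j(Y_t)$ determine the stationary law of two consecutive states. The invariant density is positive, so they determine the kernel $\phi_\sigma(x'-f(x))$, and hence the pair $(\sigma,f\bmod\mathbb Z^d)$.

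These limits form an injective Borel function of that pair on the Polish space $(0,\infty)\times C(\mathbb T,\mathbb T)$. The inverse is Borel by the Lusin–Souslin theorem. Under $\mathbb P$, the pair is therefore almost surely a measurable function of $(Y_t)_{t\ge1}$. Martingale convergence, applied to a countable base of open sets as in Doob (1949), gives posterior consistency at $\pi$-almost every truth.

Under the variational posterior, $\sigma\to0$ and the limit of $\mathcal E_n$ has full support. Hence $\sup_x|f-f^*|_{\mathbb T}$ tends to its largest possible value, $\sqrt d/2$. ∎

**Proof of Corollary 2.** We use the argument of Yang *et al.* (2020, Theorem 3.1). The variable

$$\int\exp\big\{\alpha(\ell(\theta)-\ell(\theta^*))+(1-\alpha)D_\alpha(p_\theta\|p_{\theta^*})\big\}\,d\pi$$

has mean one. Markov's and Jensen's inequalities give, w.h.p.,

$$(1-\alpha)\,\mathbb E_{\widehat q}D_\alpha(p_\theta\|p_{\theta^*})\le\Psi_\alpha(\widehat q)+\log n.$$

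Both rates now follow from Lemma 8.

If $\nu>1$, then $\widehat q(\sigma^2\le\alpha)\ge1/2$ w.h.p. So (9) and Lemma 8(b) give $N(\mu_{\widehat q})\le Cn^{\gamma-\delta}$. Take $M=n^{\gamma-\delta/2}$ and $h\asymp n^{-\gamma/d}$. The conclusion of Lemma 1(b) fails for large $n$, so some union of at most $M$ cubes of side $h$ carries more than half of the mass. Its volume is $O(n^{-\delta/2})$. ∎
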